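# OPTIMAL REGULARISATION OF THE DESIGN OF SCALAR ERGODIC DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The local time of a scalar ergodic diffusion is the random design on which its drift is observed. Over a period $T$ it deviates from its mean by order $\sqrt T$. We ask how far this deviation can be reduced, on a compact interval $I$ and at all times up to a known horizon $T$, by adding an adapted drift of mean square at most $\kappa^2$. For unit diffusion coefficient and known drift, the smallest root mean square deviation in the $\chi^2$-norm is asymptotically $|I|\log T/(\pi\kappa)$, and the smallest uniform deviation has order $(\log T)^{3/2}$. Both orders remain attainable when the drift contains an unknown measurable term, supported in $I$ and bounded by a known constant smaller than $\kappa$. The steered diffusion is then globally asymptotically equivalent to a Gaussian shift experiment, without any smoothness assumption.

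## 1. INTRODUCTION

Inference on the drift of a diffusion is a regression problem whose design, the local time $L_T^x$, is produced by the process itself. Dalalyan and Reiß (2006) turned this observation into an equivalence theorem. For drifts $b$ in a shrinking neighbourhood of a drift $b_0$ with invariant density $\mu$, they showed that the diffusion experiment is asymptotically equivalent to the Gaussian shift

$$dZ_x=b(x)\sqrt{\mu(x)}\,dx+T^{-1/2}dB_x. \tag{1.1}$$

Their proof replaces the design by $T\mu$, using a process whose drift changes from $b$ to $b_0$ wherever the local time exceeds that level. The cost of the replacement is governed by $|L_T^x-T\mu(x)|$, which is of order $\sqrt T$. Their global result needs regularity above $1/2$, and it involves a compound experiment because the design depends on the parameter. Related results are due to Delattre and Hoffmann (2002) and Dalalyan and Reiß (2007).

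This replacement of the design takes place only inside a proof. We ask to what extent it can actually be carried out. If the experimenter may push the process with a force of fixed mean power, how close to $t\mu$ can the local time be kept at all times $t\le T$?

Let us fix the notation and describe the answer. The function $b_0$ is locally Lipschitz, has at most linear growth, and satisfies $b_0(x)\operatorname{sgn}x\le-\gamma<0$ for large $|x|$. Its invariant density is $\mu\propto\exp(2\int_0^\cdot b_0)$. For a compact interval $I$ of positive length, $\mathcal H(\varrho)$ denotes the set of measurable functions $h$ with $|h|\le\varrho\mathbb 1_I$. We consider

$$dX_t=\big(b_0(X_t)+h(X_t)+u_t\big)dt+dW_t,\qquad X_0=x_0,\quad t\in[0,T], \tag{1.2}$$

where the adapted process $u$ obeys, for a fixed $\kappa>0$,

$$\frac1T\,\mathbf E\int_0^Tu_t^2\,dt\le\kappa^2. \tag{1.3}$$

With $D_t(x)=L_t^x-t\mu(x)$, the irregularity of the design is measured by

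$$R_T^2=\frac1T\int_0^T\!\!\int_I\frac{D_t(x)^2}{\mu(x)}\,dx\,dt,\qquad S_T=\sup_{t\le T,\;x\in I}|D_t(x)|.$$

For $h=0$ we prove

$$\inf_u\big(\mathbf ER_T^2\big)^{1/2}\sim\frac{|I|}{\pi\kappa}\log T,\qquad T\to\infty. \tag{1.4}$$

Thus an arbitrarily weak force reduces $\sqrt T$ to $\log T$, and the optimal constant does not depend on $b_0$. The optimal order of $S_T$, in probability, is $(\log T)^{3/2}$. One feedback rule serves for both criteria. Roughly speaking, it pushes the process along the Hilbert transform of its own centred local time.

If $h\in\mathcal H(\varrho)$ is unknown and $\varrho<\kappa$, the same two orders are attained. As a consequence, the steered diffusion lies within Le Cam distance $O(T^{-1/2}(\log T)^{3/2})$ of (1.1), over the whole class $b_0+\mathcal H(\varrho)$. Formula (1.4) also has a consequence for the diffusion without steering ($h=u=0$):

$$\lim_{T\to\infty}\frac1T\log\mathbf P(R_T\le a\log T)=-\frac{|I|^2}{2\pi^2a^2},\qquad a>0. \tag{1.5}$$

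Three lines of earlier work are close to ours. Tarrès, Tóth and Valkó (2012) and Benaïm and Gauthier (2017) study diffusions repelled by a smoothed version of their occupation measure. The interaction there is fixed and smooth, and no optimal rate for the local time itself is sought.

For independent samples, Dwivedi, Feldheim, Gurel-Gurevich and Ramdas (2019) obtain polylogarithmic discrepancy by rejecting points online. Lei (2026) has matching bounds with exponent $3/2$ for all prefixes in one-dimensional two-sample thinning. In our problem no observation can be rejected, the control acts only through the dynamics, and these may be unknown.

Finally, the constant in (1.4) and the exponent $3/2$ correspond to the small ball asymptotics for the Brownian sheet of Csáki (1984) and Talagrand (1994). A functional limit theorem for $T^{-1/2}D$ cannot transfer those results to the logarithmic scale, so we argue directly.

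Section 2 contains the lower bounds and Section 3 the construction of the feedback. The consequences are drawn in Section 4. Multiplier estimates and an estimator of $h$ are provided in the Appendix.

## 2. LOWER BOUNDS

**2.1. The general idea.** Rescaling space by $a$ and time by $a^2$ multiplies $|I|,\kappa,S_T,R_T$ by $a,a^{-1},a,a^2$, respectively. In all proofs we may therefore take $I=[0,\pi]$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(I)$, and put

$$q=\log T,\quad V_t=\frac{D_t}{\sqrt\mu},\quad e_k=\sqrt{\tfrac2\pi}\cos k\cdot,\quad \tilde e_k=\sqrt{\tfrac2\pi}\sin k\cdot,\quad \varphi_k=\frac{\tilde e_k\mathbb 1_I}{\sqrt\mu}$$

for $k\ge1$, with $e_0=\pi^{-1/2}$.

The following heuristic explains (1.4). The coefficient $\langle V_t,e_k\rangle$ behaves like $2/k$ times a controlled Brownian motion. Pulling this motion back at rate $\lambda_k$ costs power $\lambda_k/2$ and leaves variance $1/(2\lambda_k)$. Frequencies above $T$ need no control. Hence

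$$\kappa^2\,\mathbf ER_T^2\approx\sum_{k\le T}\frac{\lambda_k}2\sum_{k\le T}\frac2{k^2\lambda_k}\ge\Big(\sum_{k\le T}\frac1k\Big)^2,$$

with equality for $\lambda_k\approx2\kappa^2/(qk)$. The difficulty is that all frequencies are driven by one Brownian motion and one scalar control.

**2.2. Steered diffusions.**

**2.1. Definition.** *A steering is a filtered probability space carrying a Brownian motion $W$, a progressively measurable process $u$ and a continuous adapted process $X$ that satisfy (1.2). It is $\kappa$-admissible if (1.3) holds. It is a feedback if $u_t$ is a functional of $(X_r,r\le t)$ that does not involve $h$.*

The local time of $X$ is jointly continuous, and

$$\int f(t,X_t)\,dt=\iint f(t,x)\,d_tL_t^x\,dx$$

for random measurable $f\ge0$ (Revuz and Yor 1999, Theorem VI.1.7 and Exercise VI.1.15). In the rest of this section $h=0$.

**2.2. Lemma.** *If $f$ is Lipschitz on $\mathbb R$ and vanishes outside $I$, then*

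$$J_t(f):=\int_0^t\frac f\mu(X_r)\,(u_r\,dr+dW_r)=-\frac12\int_I\frac{f'D_t}\mu+\int_{x_0}^{X_t}\frac f\mu .$$

*Proof.* We have $\frac12(f/\mu)'+b_0f/\mu=f'/(2\mu)$. Apply Itô's formula to a primitive of $f/\mu$ and use $\int_If'=0$. $\square$

**2.3. The mean square deviation.** We test an arbitrary steering against Ornstein–Uhlenbeck filters of the noise, whose moments can be bounded independently of $u$.

**2.3. Theorem.** *Let $h=0$ and $\kappa>0$. Uniformly over all $\kappa$-admissible steerings,*

$$(\mathbf ER_T^2)^{1/2}\ge(1-o(1))\frac{|I|\log T}{\pi\kappa}.$$

*Proof.* Put $\bar R=(\mathbf ER_T^2)^{1/2}$. We may assume $\bar R\le q/\kappa$. Fix $\varepsilon\in(0,1/4)$ and choose $T'\in[(1-\varepsilon)T,T]$ with $\mathbf E\|V_{T'}\|^2\le\bar R^2/\varepsilon$. In this proof constants may depend on $\varepsilon$ and $\kappa$, and sums run over $T^\varepsilon\le k\le T^{1-\varepsilon}$. Set

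$$\lambda_k=\frac{2\kappa^2}{qk},\qquad J_k(t)=\int_0^t\varphi_k(X_r)(u_r\,dr+dW_r),\qquad Z_k(t)=\int_0^te^{-\lambda_k(t-r)}\varphi_k(X_r)\,dW_r.$$

Apply Lemma 2.2 to $f=\sqrt\mu\,\tilde e_k\mathbb 1_I$, whose derivative on $I$ is $\sqrt\mu(ke_k+b_0\tilde e_k)$. Bessel's inequality gives

$$\Big(\sum k^{-2}J_k(t)^2\Big)^{1/2}\le\tfrac12\|V_t\|+CT^{-\varepsilon}(1+\|V_t\|). \tag{2.1}$$

By the occupation formula,

$$\Xi:=\sum\lambda_k\,\mathbf E\int_0^{T'}\varphi_k(X_t)^2dt=\sum\lambda_k\,(T'+O(q))=2\kappa^2(1-2\varepsilon)T'+o(T).$$

Let $U_t=\sum\lambda_kZ_k(t)\tilde e_k\mathbb 1_I$. The Itô isometry shows that $\mathbf E\int_0^{T'}\|U_t\|^2dt\le\Xi/2$. We claim that also

$$\mathbf E\int_0^{T'}\frac{U_t^2}\mu(X_t)\,dt\le\frac\Xi2+o(T). \tag{2.2}$$

Write $dU_t=-\alpha_t\,dt+\sigma_t\,dW_t$ on $I$, where $\alpha_t=\sum\lambda_k^2Z_k(t)\tilde e_k$ and $\sigma_t=\sum\lambda_k\varphi_k(X_t)\tilde e_k$. By the occupation formula and integration by parts in $t$, the left side of (2.2) equals

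$$\mathbf E\int_0^{T'}\|U_t\|^2dt+\mathbf E\int_I\Big(U_{T'}^2D_{T'}-\int_0^{T'}D_t(\sigma_t^2-2U_t\alpha_t)\,dt\Big)\frac{dx}\mu .$$

The martingale term has mean zero because $\int_I|D_t|\le2T$. Since $\mathbf EZ_k^4\lesssim\lambda_k^{-2}$, the following bounds hold in $L^4(\mathbf P)$:

$$\|U_t\|\lesssim1,\qquad\|U_t\|_\infty\lesssim\sqrt T,\qquad\|\alpha_t\|_\infty\lesssim T^{-\varepsilon/2}.$$

Moreover $\|\sigma_t^2\|\le\|\sigma_t\|_\infty\|\sigma_t\|\lesssim T^{-\varepsilon/2}$. The second expectation is therefore $O(q\sqrt T+qT^{1-\varepsilon/2})$, which proves (2.2).

Itô's formula for $\sum\lambda_kZ_kJ_k$ yields

$$\Xi=\mathbf E\sum\lambda_k(Z_kJ_k)(T')+\mathbf E\int_0^{T'}\sum\lambda_k^2Z_kJ_k\,dt-\mathbf E\int_0^{T'}\frac{U_t}{\sqrt\mu}(X_t)\,u_t\,dt.$$

We apply the Cauchy–Schwarz inequality to each term. By (2.1), the first is $O\big(q(\sum k^2\lambda_k)^{1/2}\big)=o(T)$, and the second is at most $(\Xi T/2)^{1/2}\kappa^2\bar R/q+o(T)$. By (2.2), the third is at most $(\Xi T/2)^{1/2}\kappa+o(T)$ in modulus. Hence

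$$\kappa^2\bar R/q+\kappa\ge(2\Xi/T)^{1/2}-o(1)\ge2\kappa(1-2\varepsilon)-o(1).$$

Letting $\varepsilon\to0$ completes the proof. $\square$

**2.4. The uniform deviation.** We use a Riesz product, as Halász (1981) and Temlyakov (1995) do, built from functions with additional vanishing moments in the spirit of Talagrand (1994). These moments make the effects of $u$ on different scales orthogonal.

**2.4. Theorem.** *Let $h=0$. There is $c_0=c_0(b_0,I)>0$ such that, for each $\kappa>0$ and all sufficiently large $T$, every $\kappa$-admissible steering satisfies*

$$\mathbf P\big(S_T\ge c_0\kappa^{-1}(\log T)^{3/2}\big)\ge c_0.$$

*Proof.* Suppose that $\Omega_0=\{S_T<c_0q^{3/2}/\kappa\}$ has probability greater than $1-c_0\ge1/2$. For a large constant $N$, let $n$ be the least integer with $n8^n\ge N\kappa^2T$. For large $T$ we have $n\asymp q$, $8^n\le T$ and

$$v:=(T8^{-n})^{1/2}\asymp\kappa^{-1}\sqrt{q/N}.$$

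Let $\vartheta$ take the values $1,-1,-1,1,-1,1,1,-1$ on the eighths of $[0,1)$ and vanish elsewhere. Its primitive $\Theta$ is supported in $[0,1]$ and orthogonal to affine functions. Write $\vartheta_A,\Theta_A$ for the copies of these functions on an interval $A$, obtained by an affine change of variable.

Let $\mathcal T_i$ and $\mathcal I_i$ be the partitions of $[0,T]$ and $I$ into $8^i$ equal intervals. For $d\ge0$ put

$$\mathcal Q_d=\bigcup_{1\le i\le n/2-d}\mathcal T_{i+d}\times\mathcal I_{n-i}.$$

This family has at most $n8^{n+d}$ rectangles $Q=A\times B$, each of area $|Q|=\pi v^28^{-d}$. The functions $\Theta_A\otimes\Theta_B$, $Q\in\mathcal Q_d$, are orthogonal. Indeed, rectangles of the same shape are disjoint, and $\Theta_A$ is affine on every interval of a finer partition.

Let $y_Q$ be the average over $Q$ of $\vartheta_A(t)\vartheta_B(x)D_t(x)/\mu(x)$. Lemma 2.2 with $f=\Theta_B$ and integration by parts in $t$ give

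$$y_Q=2\int_0^T\Theta_A(t)\frac{\Theta_B}\mu(X_t)\,(dW_t+u_t\,dt)+O(8^{-n/2}).$$

Denote the $dW$-integral by $m_Q$ and the $u\,dt$-integral by $z_Q$.

Stop at $\sigma=T\wedge\inf\{t:\sup_I|D_t|\ge q^2\}$, which equals $T$ on $\Omega_0$. During a time interval of length $l\ge\sqrt T/8$, the stopped local time increases by at most $Cl$ everywhere on $I$. On $\Omega_0$ it increases by at least $l/C$. The stopped version of $m_Q$ thus has bracket $\lesssim|Q|$ always, and $\gtrsim|Q|$ on $\Omega_0$. Its second moment is of order $|Q|$ and its fourth moment is $O(|Q|^2)$, so its first absolute moment is of order $|Q|^{1/2}$. The complement of $\Omega_0$ contributes at most $C(c_0|Q|)^{1/2}$ to this moment. For small $c_0$ we obtain

$$\mathbf E[|m_Q|;\Omega_0]\asymp|Q|^{1/2}.$$

A linear combination $\Phi$ of the functions $\Theta_A\otimes\Theta_B$ is affine in $t$ on each interval of $\mathcal T_{\lfloor n/2\rfloor+1}$. There, the maximum of $\Phi(\cdot,x)^2$ is at most four times its mean. On $\Omega_0$ it follows that $\int\Phi(t,X_t)^2dt\lesssim\iint\Phi^2$. By orthogonality and duality, $\sum_{\mathcal Q_d}z_Q^2\lesssim|Q|\int_0^Tu_t^2dt$ on $\Omega_0$. Therefore

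$$\mathbf E\Big[8^{-n-d}\sum_{\mathcal Q_d}|z_Q|;\Omega_0\Big]\lesssim\big(n8^{-n-d}|Q|\kappa^2T\big)^{1/2}\le n(|Q|/N)^{1/2}.$$

Put $y^{(d)}=8^{-n-d}\sum_{\mathcal Q_d}|y_Q|$ and fix $N$ large. We have shown that

$$\mathbf E[y^{(0)};\Omega_0]\gtrsim nv,\qquad\mathbf E[y^{(d)};\Omega_0]\lesssim nv\,8^{-d/2}. \tag{2.3}$$

For $0<\varepsilon<1$ define

$$f_i=\sum_{Q\in\mathcal T_i\times\mathcal I_{n-i}}\operatorname{sgn}(y_Q)\,\vartheta_A\otimes\vartheta_B,\qquad\Psi=\prod_{1\le i\le n/2}(1+\varepsilon f_i)\ge0.$$

Grouping terms by their smallest and largest index gives

$$\Psi=1+\varepsilon\sum_if_i+\varepsilon^2\sum_{d\ge1}\sum_if_if_{i+d}\prod_{i<l<i+d}(1+\varepsilon f_l).$$

On each $A\times B\in\mathcal T_{i+d}\times\mathcal I_{n-i}$, the last summand equals $\vartheta_A\otimes\vartheta_B$ times a constant of modulus at most $2^d$. In particular $\Psi$ has mean one over $[0,T]\times I$. Averaging $(\Psi-1)D/\mu$, we find

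$$CS_T\ge\varepsilon y^{(0)}-\varepsilon^2\sum_{d\ge1}2^dy^{(d)}.$$

By (2.3), a small fixed $\varepsilon$ yields $\mathbf E[S_T;\Omega_0]\ge c_1q^{3/2}/\kappa$, with $c_1>0$ independent of $c_0$. This is a contradiction if $c_0<c_1$. $\square$

## 3. AN OPTIMAL FEEDBACK

**3.1. Main result.** Together with Theorems 2.3 and 2.4, the next theorem gives (1.4) and the optimal order of $S_T$. Its proof is completed in Section 3.4.

**3.1. Theorem.** *Let $\kappa>0$. The following statements hold for all sufficiently large $T$, with constants $C$ independent of $T$ and $h$.*

*(a) Let $h=0$ and fix $\varepsilon>0$. There is a $\kappa$-admissible feedback with*

$$(\mathbf ER_T^2)^{1/2}\le(1+\varepsilon)\frac{|I|\log T}{\pi\kappa},\qquad\mathbf P\big(S_T>C(\log T)^{3/2}\big)\le T^{-1}.$$

*(b) Let $0<\varrho<\kappa$. There is a feedback which, for every $h\in\mathcal H(\varrho)$, is $\kappa$-admissible and satisfies*

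$$(\mathbf ER_T^2)^{1/2}\le C\log T,\qquad\mathbf P\big(S_T>C(\log T)^{3/2}\big)\le T^{-1}.$$

**3.2. Definition of the feedback.** We treat both parts together, with $\varrho=0$ in part (a). The rule has two parameters, $c>0$ and $K\ge1$. In this section and the Appendix, constants depend only on $b_0,x_0,\varrho$ unless indicated otherwise. All estimates hold for $T\ge T_0(c,K)$, uniformly in $h$.

Divide $[0,T]$ into $n_T=\lceil Tq^{-3/2}\rceil$ blocks of length $s\sim q^{3/2}$, and put $t_n=ns$. Define

$$\lambda(k)=\frac c{q\,(q^{3/2}+k^2)^{1/2}(1+k^2/T^2)},\qquad\Lambda e_k=\lambda(k)e_k,\qquad\Gamma=\frac{1-e^{-s\Lambda}}s,\qquad\phi_n=\Gamma V_{t_n}.$$

Note that $s\lambda(0)\to0$. Since $\int_I|V_t|\lesssim T$, we have the crude bound $\|\phi_n'\|_\infty\lesssim T^2$.

Functions on $I$ are identified with their even $2\pi$-periodic extensions. Let $\Pi_j$, $j\ge0$, be smooth Littlewood–Paley projections onto frequencies of order $2^j$, and set

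$$\|f\|_{\mathcal C^\alpha}=\sup_j2^{j\alpha}\|\Pi_jf\|_\infty,\qquad|||f|||=\|f\|_{\mathcal C^1}+q^{1/5}\|f\|_{\mathcal C^{1/2}}.$$

Here $\mathcal C^{1/2}$ is the Hölder space and $\mathcal C^1$ the Zygmund space. Both are algebras into which the Lipschitz functions embed (Triebel 1983).

Let $g_n$ be the continuous function on $\mathbb R$ with the following properties. It equals $1-\phi_n/\sqrt\mu$ on $I$, is affine on $[-1,0]$ and $[\pi,\pi+1]$, and equals $1$ outside $[-1,\pi+2]$. On $[\pi+1,\pi+2]$ it is $1$ plus a multiple of the tent function, chosen so that $\int g_n\mu=1$.

Let $\hat h_n\in\mathcal H(\varrho)$ be the estimator of Section 5.2, computed from the path up to $t_n$, with $\hat h_0=0$. Put $c_*=e^{-4\pi\varrho}/4$.

**3.2. Definition.** *Let $\nu$ be the first $n\le n_T$ for which one of the conditions*

$$|||\phi_n|||\le K,\qquad L_{t_n}\ge c_*t_n\mu\ \text{ on }I \tag{3.1}$$

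*fails, and $\nu=\infty$ if there is none. For $t\in[t_n,t_{n+1})$ put*

$$u_t=\Big(\frac{g_n'}{2g_n}-\hat h_n\Big)(X_t)\ \text{ if }n<\nu,\qquad u_t=0\ \text{ otherwise}.$$

For $n<\nu$ we have $\|g_n-1\|_\infty=o(1)$. Hence $|u|\lesssim T^2$, and Girsanov's theorem provides a solution of (1.2) that is unique in law.

Outside $[-1,\pi+2]$ the total drift is $b_0$. Take a smooth $f\ge0$ that vanishes on this interval and equals $e^{\gamma|x|}$ for large $|x|$. Then $\frac12f''+b_0f'\le C-\frac12\gamma^2f$, and so

$$\sup_{t\le T}\mathbf Ee^{\gamma|X_t|}\lesssim1. \tag{3.2}$$

**3.3. Asymptotic estimates.** On a block with $m<\nu$, the total drift is $\mu_m'/(2\mu_m)$, where

$$\mu_m=\mu g_me^{2\eta_m},\qquad\eta_m'=h-\hat h_m,\qquad\int\mu_m=1.$$

The normalisation forces $\eta_m$ to vanish somewhere on $I$. Thus $|\eta_m|\le2\pi\varrho$ and $2c_*\mu\le\mu_m\lesssim\mu$. Let $F_m$ be the distribution function of $\mu_m$. For $x\in I$ and $z\in\mathbb R$ define

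$$a_m=\frac{\mu_m}{\sqrt\mu},\qquad\chi_m(x,z)=2\,\frac{F_m(z)-\mathbb 1_{\{z>x\}}}{\mu_m(z)},\qquad H_m(x,z)=a_m(x)\chi_m(x,z),$$

$$\beta_m=(\sqrt\mu-\phi_m)(e^{2\eta_m}-1),\quad\xi_m(t)=\int_{t_m}^tH_m(\cdot,X_r)\,dW_r,\quad\omega_m(t)=-\int_{X_{t_m}}^{X_t}H_m(\cdot,z)\,dz.$$

For $m\ge\nu$ set $H_m=\beta_m=0$. Put $\zeta_m(t)=1+|X_{t_m}|+|X_t|$. The argument $t$ is omitted when $t=t_{m+1}$.

**3.3. Lemma.** *For $m<\nu$ and $t\in[t_m,t_{m+1}]$,*

$$V_t=V_{t_m}+(t-t_m)(\beta_m-\phi_m)+\xi_m(t)+\omega_m(t). \tag{3.3}$$

*Moreover,*

$$|\chi_m|+\|a_m\|_{\mathcal C^{1/2}}\lesssim1,\qquad\|\omega_m(t)\|_\infty\lesssim\zeta_m(t),\qquad\|\omega_m(t)\|_{\mathcal C^1}\lesssim K\zeta_m(t).$$

*Proof.* This is the classical martingale representation of local time (Kutoyants 2003). A primitive $f$ of $-\chi_m(x,\cdot)$ satisfies $(\mu_mf')'/(2\mu_m)=\delta_x/\mu_m(x)-1$. The Itô–Tanaka formula gives

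$$L_t-L_{t_m}=(t-t_m)\mu_m+\sqrt\mu\,(\xi_m(t)+\omega_m(t)), \tag{3.4}$$

which is (3.3).

The assumption on $b_0$ and $\mu_m\asymp\mu$ bound $F_m/\mu_m$ on $(-\infty,\pi]$ and $(1-F_m)/\mu_m$ on $[0,\infty)$. Hence $\chi_m$ is bounded. By (3.1), $a_m=(\sqrt\mu-\phi_m)e^{2\eta_m}$ has $\mathcal C^{1/2}$-norm $O(1)$ and $\mathcal C^1$-norm $O(K)$. Finally, $\omega_m(t)/a_m$ is bounded by $C\zeta_m(t)$ and has Lipschitz constant $O(1)$. $\square$

Since $1-s\Gamma=e^{-s\Lambda}$, equation (3.3) is a linear recursion. For $n\le\nu\wedge n_T$ it gives $V_{t_n}=M_n+B_n+G_n$, where for all $n\le n_T$ we set

$$(M_n,B_n,G_n)=\sum_{m<n}e^{-t_{n-1-m}\Lambda}(\xi_m,\;\omega_m,\;s\beta_m).$$

Put $\tau_j=1/\lambda(2^j)$, $\bar\tau_j=\tau_j\wedge T$ and $\varepsilon_j=(q2^j/\tau_j)^{1/2}$. We call the index $j$ *low* if $2^j\le q^{3/4}$, *high* if $2^j>T$, and *intermediate* otherwise. Then $\tau_j\asymp q^{7/4}/c$ for low $j$, and $\tau_j\asymp q2^j/c$ for intermediate $j$. With the constant $\delta$ of Lemma 5.1,

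$$\sum_{m<n_T}s\,e^{-\delta t_m/\tau_j}\lesssim\bar\tau_j,\qquad\sum_j\bar\tau_j2^{-j}\lesssim\frac{q^2}c,\qquad\varepsilon_j\le\sqrt c\,(1\wedge2^{j/2}q^{-3/8})(1\wedge T2^{-j}). \tag{3.5}$$

We write $\mathcal N_p(Y)=(\mathbf E|Y|^p)^{1/p}$. For $p=q$, a maximum over $O(T)$ variables costs only a constant factor. Also $\mathbf P(|Y|>e^{20}\mathcal N_q(Y))\le T^{-20}$.

**3.4. Lemma.** *We have*

$$\mathcal N_q\big(\max_n\|M_n\|_\infty\big)\lesssim\frac{q^{3/2}}{\sqrt c},\qquad\mathcal N_q\big(\max_n|||\Gamma M_n|||\big)\lesssim\sqrt c,\qquad\mathcal N_q\big(\max_m\|\xi_m\|_\infty\big)\lesssim\sqrt{qs}.$$

*Proof.* We use two standard inequalities. A continuous martingale $Y$ starting at zero satisfies $\mathcal N_q(Y)\le2\sqrt q\,\mathcal N_q(\langle Y\rangle^{1/2})$ (Carlen and Krée 1991). A trigonometric polynomial of degree $N\ge1$ satisfies Nikolskii's inequality $\|f\|_\infty\lesssim N^{1/q}\|f\|_{L^q}$.

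Let $\ell_m=(L_{t_{m+1}}-L_{t_m})\mathbb 1_{\{m<\nu\}}$. By (3.2) and (3.4), $\mathcal N_q(\ell_m(x))\lesssim s+\sqrt{qs}+q\lesssim s$ for $x\in I$. Lemma 5.1 gives

$$|\Pi_je^{-t\Lambda}H_m(\cdot,z)|(x)\lesssim e^{-\delta t/\tau_j}w_j(x,z),\qquad w_j(x,z)=2^{-j/2}+\frac{\mathbb 1_I(z)}{1+2^j|x-z|}.$$

The occupation formula and Minkowski's inequality imply

$$\mathcal N_q\Big(\mathbb 1_{\{m<\nu\}}\int_{t_m}^{t_{m+1}}w_j(x,X_t)^2dt\Big)\lesssim s2^{-j}.$$

Let $\mathcal J$ be a finite set of indices. Expanding the bracket and applying the Cauchy–Schwarz inequality on each block, we get

$$\mathcal N_q\Big(\sum_{j\in\mathcal J}\Pi_jM_n(x)\Big)^2\lesssim q\sum_{i\le j\text{ in }\mathcal J}\bar\tau_i2^{-(i+j)/2}\lesssim q\sum_{i\in\mathcal J}\bar\tau_i2^{-i}. \tag{3.6}$$

Apply (3.6) and Nikolskii's inequality to the set $\{j:2^j\le T\}$, and separately to each high $j$. The former contributes $O(q^{3/2}/\sqrt c)$. The latter contribute at most a constant times $\sum_{2^j>T}2^{j/q}(qT2^{-j})^{1/2}\lesssim\sqrt q$. This proves the first bound.

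For a single $j$, (3.6) and Lemma 5.1 give $\mathcal N_q(2^j\|\Pi_j\Gamma M_n\|_\infty)\lesssim2^{j/q}\varepsilon_j$. By (3.5),

$$(1+q^{1/5}2^{-j/2})\,\varepsilon_j\le2\sqrt c\,(1\wedge T2^{-j}).$$

Summing $q$-th powers over $j$ and $n$ proves the second bound, because $\sum_j2^j(1\wedge T2^{-j})^q\lesssim T$.

For one block the same argument gives $\mathcal N_q(\|\Pi_j\xi_m\|_\infty)\lesssim2^{j/q}(qs2^{-j})^{1/2}$. Summing over $j$ proves the third bound. $\square$

**3.5. Lemma.** *Let $\zeta^*=\max_m\zeta_m$. Then $\mathcal N_q(\zeta^*)\lesssim q$ and, uniformly in $n$,*

$$\|B_n\|_\infty\lesssim Kc^{-1}q^{1/2}\zeta^*,\qquad|||\Gamma B_n|||\lesssim Kq^{-13/10}\zeta^*,$$

$$\mathcal N_2(\|B_n\|_\infty)=o(q),\qquad\mathcal N_2(\|(\Gamma B_n)'\|_\infty)=o(1).$$

*Proof.* The bound on $\zeta^*$ follows from (3.2). By Lemmas 3.3 and 5.1,

$$\|\Pi_jB_n\|_\infty+\tau_j\|\Pi_j\Gamma B_n\|_\infty\lesssim K2^{-j}\sum_{m<n}e^{-\delta t_{n-1-m}/\tau_j}\zeta_m.$$

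The sum is $O(\zeta^*\bar\tau_j/s)$ pathwise and $O(\bar\tau_j/s)$ in $L^2(\mathbf P)$. The first three bounds now follow from (3.5). By Bernstein's inequality, the last quantity is at most $CKs^{-1}\sum_j\bar\tau_j/\tau_j\lesssim Kq/s$. $\square$

If $\varrho=0$, then $\beta_m=G_n=0$. In general, Lemma 5.2 provides an event $\Omega_1$ with $\mathbf P(\Omega_1^c)\le T^{-20}$ on which

$$\|\beta_m\|_{\mathcal C^{1/2}}\lesssim(q/t_m)^{1/2}\qquad\text{for all }m\ge1. \tag{3.7}$$

**3.6. Lemma.** *On $\Omega_1$, for all $n$,*

$$\|G_n\|_\infty\lesssim q^{3/2},\qquad|||\Gamma G_n|||+\|(\Gamma G_n)'\|_\infty\lesssim\sqrt c.$$

*If $t_n\ge\sqrt T$, then also $\|G_n\|_\infty\lesssim q/\sqrt c$.*

*Proof.* Let $n\ge1$ and $\theta_j=(\tau_j/t_n)^{1/2}\wedge(t_n/\tau_j)^{1/2}$. Splitting the sum at $m=n/2$ shows that

$$\sum_{1\le m<n}s\,t_m^{-1/2}e^{-\delta t_{n-1-m}/\tau_j}\lesssim\tau_j^{1/2}\theta_j.$$

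The function $\beta_0$ has bounded Lipschitz norm. With (3.7) and Lemma 5.1 we obtain

$$\|\Pi_jG_n\|_\infty\lesssim s2^{-j}e^{-\delta t_{n-1}/\tau_j}+(q2^{-j}\tau_j)^{1/2}\theta_j.$$

The first terms sum to $O(s)$, and to $O(1)$ if $t_n\ge\sqrt T$. In the second terms, the low indices contribute $O(q^{11/8}c^{-1/2}\theta_0)$ and the high indices $O(\sqrt q)$. The intermediate indices contribute $O(q/\sqrt c)$, since their $\theta_j$ have bounded sum. This proves both bounds on $\|G_n\|_\infty$.

Next, $2^j\|\Pi_j\Gamma G_n\|_\infty\lesssim s/\tau_j+\varepsilon_j\theta_j$. We have $\sum_js/\tau_j\lesssim cq^{-1/4}\log q$. Treating the three ranges separately, (3.5) gives $\sum_j\varepsilon_j\theta_j\lesssim\sqrt c$. It also gives $q^{1/5}2^{-j/2}\varepsilon_j\le\sqrt c$. The remaining bounds follow. $\square$

**3.7. Proposition.** *Let $K$ be a sufficiently large multiple of $1+\sqrt c$. There is an event $\Omega_2\subset\Omega_1$ with $\mathbf P(\Omega_2^c)\lesssim T^{-20}$ on which $\nu=\infty$, $\zeta^*\lesssim q$ and $S_T\le C(c)\,q^{3/2}$.*

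*Proof.* Let $\Omega_2$ be the part of $\Omega_1$ on which $\zeta^*$ and the three maxima in Lemma 3.4 are at most $e^{20}$ times their moment bounds. On $\Omega_2$, for $n\le\nu\wedge n_T$, the preceding lemmas give

$$|||\phi_n|||\le C\sqrt c+CKq^{-3/10}\le K.$$

For $m<\nu$, (3.4) gives $\ell_m\ge2c_*s\mu-C(\sqrt{qs}+q)\ge c_*s\mu$ on $I$. Hence (3.1) cannot fail at $n=\nu$, and $\nu=\infty$.

The same lemmas bound $\max_n\|V_{t_n}\|_\infty$ by $C(c)q^{3/2}$. Since local time increases in $t$, passing from the points $t_n$ to all $t$ adds only $O(s)$. $\square$

**3.4. Proof of Theorem 3.1.** It remains to evaluate the power and $\mathbf ER_T^2$. Tanaka's formula, (3.2) and $|u|\lesssim T^2$ give $\mathcal N_4(L_T^x)\lesssim T^3$ for $x\in I$. Together with $\|\phi_n'\|_\infty\lesssim T^2$, this shows that $\Omega_2^c$ contributes only $o(1)$ to the mean squares of $\|V_t\|$ and $\|\phi_n'\|$. Proposition 3.7 therefore implies, uniformly in $k$,

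$$\frac1T\,\mathbf E\int_0^T\varphi_k(X_t)^2dt=1+o(1). \tag{3.8}$$

For a sequence of random functions put $[f_n]^2=n_T^{-1}\sum_{n<n_T}\mathbf E\|f_n\|^2$, and let $\mathcal A=[\phi_n'\mathbb 1_{\{n<\nu\}}]$. This number is finite.

For $m<\nu$ and $z$ in the interior of $I$, the function $H_m(\cdot,z)$ jumps by $2/\sqrt{\mu(z)}$ at $z$. Integration by parts gives, for all $z$ and $k\ge1$,

$$k\langle H_m(\cdot,z),e_k\rangle=-2\varphi_k(z)-\langle a_m'\chi_m(\cdot,z),\tilde e_k\rangle.$$

By Bessel's inequality, the last terms have $\ell^2$-norm $O(1+\|\phi_m'\|)$. By the Itô isometry,

$$\frac1{n_T}\sum_{n<n_T}\mathbf E\langle M_n,e_k\rangle^2\le\frac{d_k}T\sum_m\mathbf E\langle\xi_m,e_k\rangle^2,\qquad d_k=T\wedge\frac s{1-e^{-2s\lambda(k)}}\le T\wedge\frac{1+o(1)}{2\lambda(k)}.$$

For weights $v_k\ge0$, Minkowski's inequality and (3.8) now yield

$$\Big(\frac1{n_T}\sum_{n<n_T}\sum_{k\ge1}v_k\mathbf E\langle M_n,e_k\rangle^2\Big)^{1/2}\le(2+o(1))\Big(\sum_{k\ge1}\frac{v_kd_k}{k^2}\Big)^{1/2}+C(1+\mathcal A)\sup_{k\ge1}\Big(\frac{v_kd_k}{k^2}\Big)^{1/2}. \tag{3.9}$$

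*The power.* Take $v_k=k^2\lambda(k)^2$ in (3.9). Since $\Gamma\le\Lambda$ and $\sum_k\lambda(k)\le c+o(1)$, we obtain $[(\Gamma M_n)']\le\sqrt{2c}+o(1)(1+\mathcal A)$. With Lemmas 3.5 and 3.6 this gives

$$\mathcal A\le\sqrt{2c}+C\sqrt c\,\mathbb 1_{\{\varrho>0\}}+o(1).$$

For $m<\nu$ we have

$$\Big|\frac{g_m'}{2g_m}\Big|\le\Big(\frac12+o(1)\Big)\frac{|\phi_m'|\mathbb 1_I}{\sqrt\mu}+o(1).$$

Insert (3.4) into $\mathbf E\int_I\phi_m'^2\ell_m/\mu$. The term $\xi_m$ is conditionally centred. The term $\omega_m$ is $O(q)=o(s)$ on $\Omega_2$, and its contribution from $\Omega_2^c$ is $o(1)$. Also $\mu_m/\mu\le e^{4\pi\varrho}+o(1)$. Consequently,

$$\Big(\frac1T\mathbf E\int_0^Tu_t^2dt\Big)^{1/2}\le\varrho+\frac{e^{2\pi\varrho}}2\mathcal A+o(1)\le\begin{cases}\sqrt{c/2}+o(1),&\varrho=0,\\ \varrho+C\sqrt c,&\varrho>0.\end{cases} \tag{3.10}$$

*The deviation.* Take $v_k=1$ in (3.9). We have $\sum_kd_k/k^2\le(1+o(1))q^2/(2c)$. Both $\sup_kd_k/k^2$ and the contribution of $e_0$ to $[M_n]^2$ are $O(q^{7/4}/c)$. Hence

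$$[M_n]\le(1+o(1))\,q\sqrt{2/c}.$$

By Lemma 3.5, $[B_n]=o(q)$. By Lemma 3.6 and (3.7), $[G_n\mathbb 1_{\Omega_1}]+[s\beta_n\mathbb 1_{\Omega_1}]\lesssim q/\sqrt c$, and these terms vanish if $\varrho=0$.

Inside a block we use (3.3). The operator $1-(t-t_n)\Gamma$ is a contraction of $L^2(I)$, and $\mathcal N_2(\|\xi_n(t)+\omega_n(t)\|)\lesssim\sqrt s=o(q)$. Altogether,

$$(\mathbf ER_T^2)^{1/2}\le\big(\sqrt2+C\mathbb 1_{\{\varrho>0\}}+o(1)\big)\frac q{\sqrt c}. \tag{3.11}$$

For part (a), choose $c$ slightly smaller than $2\kappa^2$. For part (b), choose $c$ so small that $\varrho+C\sqrt c\le\kappa$. In both cases (3.10), (3.11) and Proposition 3.7 give the assertions. $\square$

## 4. CONSEQUENCES AND EXTENSIONS

**4.1. Global equivalence with a Gaussian shift.** Let $\mathbb E_t$ be the experiment of observing (1.2) on $[0,t]$ under the feedback of Theorem 3.1(b), with laws $\mathbf P_h$, $h\in\mathcal H(\varrho)$. Let $\mathbb F_t$ be the experiment (1.1) on $I$, with $b=b_0+h$ and $t$ in place of $T$.

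We write $\delta(\mathbb E,\mathbb F)$ for the least maximal total variation error with which $\mathbb F$ can be simulated from $\mathbb E$. The Le Cam distance $\Delta$ is its symmetrisation.

**4.1. Theorem.** *Let $0<\varrho<\kappa$. There is a constant $C$ such that, for large $T$, $r=C(\log T)^{3/2}$ and all $t\in(r,T]$,*

$$\delta(\mathbb F_{t+r},\mathbb E_t)\le T^{-1},\qquad\delta(\mathbb E_t,\mathbb F_{t-r})\le T^{-1},\qquad\Delta(\mathbb E_t,\mathbb F_t)\le\varrho\,r\,t^{-1/2}+T^{-1}.$$

*Proof.* By Theorem 3.1(b), we can choose $C$ so that $(t-r)\mu\le L_t\le(t+r)\mu$ on $I$ with $\mathbf P_h$-probability at least $1-T^{-1}$, for every $h$.

We now use the construction of Dalalyan and Reiß (2006, Proposition 2.13 and Section 4.1). Let $W^h$ be the driving Brownian motion under $\mathbf P_h$, and adjoin an independent white noise $dB$ on $I$. For $v>0$ and bounded $f$ supported in $I$, put

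$$Z_v^h(f)=\int_0^tf(X_y)\mathbb 1_{\{L_y^{X_y}\le v\mu(X_y)\}}dW_y^h,\qquad N_v^h(f)=Z_v^h(f)+\int_If\,(v\mu-L_t)_+^{1/2}dB.$$

The two brackets add up to $v\int f^2\mu$. Conditioning on $X$ and using Novikov's criterion, we get

$$\mathbf E_h\exp N_v^h(f)=\exp\Big(\frac v2\int f^2\mu\Big).$$

By linearity, $N_v^h$ is under $\mathbf P_h$ a centred Gaussian process with covariance $v\int f_1f_2\mu$.

Take $v=t+r$. Consider the densities $\exp(N_v^0(h)-\frac v2\int h^2\mu)$ with respect to the joint law of $(X,B)$ at $h=0$. They form an experiment equivalent to $\mathbb F_v$, since the likelihood processes have the same law (Strasser 1985, Corollary 25.9). The $X$-marginal of such a density agrees with $d\mathbf P_h/d\mathbf P_0$ on the event $\{L_t\le v\mu\text{ on }I\}$. This proves the first bound.

Take $v=t-r$. On the event $\{L_t\ge v\mu\text{ on }I\}$, the statistic $Z_v^0(f)$ equals $v\int fh\mu+N_v^h(f)$. For $f=\mathbb 1_{[0,x]}/(v\sqrt\mu)$, the latter process is the observation in $\mathbb F_v$, up to the known term involving $b_0$. This proves the second bound.

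Finally, $\mathbb F_v$ amounts to observing $\sqrt v\,h\sqrt\mu$ in standard white noise. Thus $\Delta(\mathbb F_{t\pm r},\mathbb F_t)\le\varrho|\sqrt{t\pm r}-\sqrt t|\le\varrho\,r\,t^{-1/2}$. $\square$

**4.2. Regular designs without steering.** Since the cost in (1.3) is a relative entropy, formula (1.4) also determines how rarely a regular design occurs by chance.

**4.2. Corollary.** *If $h=0$ and $u=0$, then (1.5) holds for every $a>0$.*

*Proof.* Let $\mathbf P$ be the law of the unsteered diffusion and $Y=R_T^2/q^2$. Every law $\mathbf Q$ with $\mathrm{KL}(\mathbf Q|\mathbf P)<\infty$ arises from a steering with $\mathbf E\int_0^Tu_t^2dt=2\,\mathrm{KL}(\mathbf Q|\mathbf P)$ (Föllmer 1985).

If $\mathbf P(Y\le y)\ge e^{-\kappa^2T/2}$ along a sequence $T\to\infty$, then the conditioned law is $\kappa$-admissible, and Theorem 2.3 gives $y\ge\kappa^{-2}$. Hence

$$\mathbf P(Y\le y)\le\exp\big(-T/(2y)+o(T)\big),\qquad y>0. \tag{4.1}$$

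Conversely, let $\theta=\kappa^4/2$. Jensen's inequality gives

$$\log\mathbf Ee^{-\theta TY}\ge-\mathrm{KL}(\mathbf Q|\mathbf P)-\theta T\,\mathbf E_{\mathbf Q}Y.$$

Taking for $\mathbf Q$ the laws from Theorem 3.1(a), we obtain $\mathbf Ee^{-\theta TY}\ge e^{-\kappa^2T-o(T)}$.

The function $\theta y+1/(2y)$ attains its minimum $\kappa^2$ only at $y=\kappa^{-2}$. Cover a large bounded range of $y$ by short intervals and apply (4.1) to each. This shows that the event $\{|Y-\kappa^{-2}|>\varepsilon\}$ contributes an exponentially small fraction of $\mathbf Ee^{-\theta TY}$. Therefore

$$\mathbf P(Y\le\kappa^{-2}+\varepsilon)\ge\exp\big(-(\kappa^2/2+\theta\varepsilon)T-o(T)\big).$$

Choose $\kappa$ with $\kappa^{-2}+\varepsilon=a^2$ and let $\varepsilon\to0$. $\square$

For the Brownian sheet $\mathbb W$ on the unit square, Csáki (1984) proved

$$-\log\mathbf P\Big(\iint\mathbb W^2\le y\Big)\sim\frac{(\log y)^2}{8\pi^2y},\qquad y\to0.$$

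Formally replacing $V$ by twice a Brownian sheet on $[0,T]\times I$ gives exactly (1.5). The Gaussian formula thus remains correct for the local time at probabilities that are exponentially small in $T$.

**4.3. Open questions.** We have not determined the exact constant for $S_T$, or for $R_T$ when the drift is unknown. The rate in Theorem 4.1 is only an upper bound. Our feedback is bounded in mean square, and we do not know whether the same orders can be attained under the pointwise constraint $|u_t|\le\kappa$.

## 5. APPENDIX

**5.1. Fourier multipliers.** We use the notation of Section 3.

**5.1. Lemma.** *There is $\delta>0$ such that, for all $j\ge0$, $t\ge0$ and $\alpha\in\{1/2,1\}$,*

$$\|\Pi_je^{-t\Lambda}f\|_\infty\lesssim e^{-\delta t/\tau_j}2^{-j\alpha}\|f\|_{\mathcal C^\alpha},\qquad\|\Pi_j\Gamma f\|_\infty\lesssim\tau_j^{-1}\|\Pi_jf\|_\infty.$$

*Moreover, for $x\in I$ and $z\in\mathbb R$,*

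$$|\Pi_je^{-t\Lambda}H_m(\cdot,z)|(x)\lesssim e^{-\delta t/\tau_j}w_j(x,z).$$

*Proof.* Regard $\lambda$ as a function on $\mathbb R$. On the support of the symbol of $\Pi_j$ we have $\lambda\asymp\tau_j^{-1}$ and $|\lambda^{(i)}|\lesssim2^{-ij}\tau_j^{-1}$ for $i=1,2$. Hence the $i$-th derivative of the symbol of $\Pi_je^{-t\Lambda}$ is $O(2^{-ij}e^{-\delta t/\tau_j})$ for $i\le2$. Two integrations by parts show that this operator is the convolution over $\mathbb R$ with a kernel bounded by

$$Ce^{-\delta t/\tau_j}\,2^j(1+2^j|y|)^{-2}.$$

Since $s\lambda\le1$, the kernel of $\tau_j\Pi_j\Gamma$ satisfies the same bound with $t=0$. The first two assertions follow from $\Pi_j=\sum_{|i-j|\le1}\Pi_i\Pi_j$.

By Lemma 3.3, $H_m$ is bounded, which proves the last assertion for $j=0$. For $j\ge1$ the kernel has integral zero. It then suffices to integrate the kernel bound against

$$|H_m(x-y,z)-H_m(x,z)|\lesssim|y|^{1/2}+\mathbb 1_I(z)\mathbb 1_{\{|y|\ge|x-z|\}}.\qquad\square$$

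**5.2. The estimator of the drift.** Divide $I$ into $\lceil T\rceil$ equal cells, and call a union of consecutive cells a grid interval. For $n\ge1$ and a grid interval $A$, truncate at a level of the local time as in Section 4.1 and put

$$Y_n(A)=\frac1{c_*t_n}\int_0^{t_n}\frac{\mathbb 1_A}\mu(X_t)\,\mathbb 1_{\{L_t^{X_t}\le c_*t_n\mu(X_t)\}}\big(dX_t-(b_0(X_t)+u_t)\,dt\big).$$

Let $\hat h_n$ be a measurable minimiser of

$$\max_A|A|^{-1/2}\Big|Y_n(A)-\int_Af\Big|$$

over the compact set of functions $f\in\mathcal H(\varrho)$ that are constant on each cell.

**5.2. Lemma.** *With probability at least $1-T^{-20}$, inequality (3.7) holds for all $1\le m<n_T$.*

*Proof.* Only $m<\nu$ needs to be considered. By (3.1) and the occupation formula, $Y_m(A)-\int_Ah$ then coincides with a stochastic integral whose bracket is always at most $C|A|/t_m$. There are $O(T^3)$ pairs $(m,A)$. By the exponential martingale inequality, with probability at least $1-T^{-20}$ all these integrals are $O((q|A|/t_m)^{1/2})$.

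The function formed by the cell averages of $h$ is a competitor in the minimisation. On this event we therefore have

$$\Big|\int_A(h-\hat h_m)\Big|\lesssim(q|A|/t_m)^{1/2}$$

for all grid intervals. For an arbitrary interval $A\subset I$, the incomplete cells add $O(|A|\wedge T^{-1})$, which is absorbed by the same bound.

Since $\eta_m$ has a zero in $I$, it follows that $\|\eta_m\|_{\mathcal C^{1/2}}\lesssim(q/t_m)^{1/2}$. Finally, $|\eta_m|\le2\pi\varrho$ and $\|\sqrt\mu-\phi_m\|_{\mathcal C^{1/2}}\lesssim1$, so the same bound holds for $\beta_m$. $\square$
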